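# A combinatorial approach to the loss of throughput in nonatomic congestion games

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how many times more players a coordinator can accommodate than an equilibrium does, when no player's cost may exceed a given level. For games with one player type, separable nondecreasing costs and unit consumption rates, we bound this factor by an integer that depends only on the strategy sets. The bound is exact for every acyclic network, already with affine costs and arbitrarily mild congestion. If the coordinator may only close arcs, the exact factor of an acyclic network is the largest number of arcs that a path shares with a minimal cut. We also bound the cost savings that remain possible below these thresholds. Our results correct a published pseudo-approximation bound for the maximum cost.

*JEL classification:* C61; C72; R41

*Keywords:* Congestion games; Wardrop equilibrium; Throughput; Maximum latency; Braess's paradox

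## 1. Introduction

In a nonatomic congestion game, a continuum of players choose subsets of resources whose costs grow with their use. The standard example is the traffic model of Wardrop (1952), in which drivers choose paths in a road network. The inefficiency of equilibria is usually measured by fixing the demand and comparing costs. Road and communication networks, however, are often rated by the traffic that they can carry at a prescribed level of service. This suggests fixing the cost and comparing demands.

Pseudo-approximation results come close to doing so. Roughgarden and Tardos (2002) proved that the total cost of an equilibrium is at most that of any flow carrying twice the traffic. Chakrabarty (2004) lowered the factor to $5/4$ for affine costs. Correa et al. (2008) obtained the factor $1+(1-\eta)\beta(\mathcal C)$, where $\beta(\mathcal C)\le 1$ depends on the class $\mathcal C$ of cost functions, and fixed costs make up at least a fraction $\eta$ of equilibrium costs. Their Corollary 5.1(b) asserts the same factor for the *maximum* cost in games with one player type. This would mean that, with affine costs, coordination raises the throughput by at most 25%.

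That assertion is incorrect. In the network of Braess (1968), the arcs $(s,p)$ and $(q,t)$ have cost equal to their flow, $(p,t)$ and $(s,q)$ cost $1$, and $(p,q)$ is free. With one unit of traffic, everybody pays $2$ in equilibrium. If $5/4$ units are split evenly between the paths $spt$ and $sqt$, everybody pays $13/8$. The total-cost bounds are not affected by this example.

We show that no constant can replace $5/4$, and that the right factor is combinatorial. It is at most the *comb number* $\kappa$ of the strategy sets, defined below. For every acyclic network it equals $\kappa$, whatever the value of $\eta<1$ and whatever the class of cost functions, subject to a mild closure condition. If the coordinator may only close arcs, the same holds with the *crossing number* $\chi$. Thus, while the worst-case price of anarchy is determined by the cost functions (Roughgarden, 2003), the worst-case loss of throughput in an acyclic network is determined by the topology.

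The closest earlier results describe the structures in which there is no loss at all. Milchtaich (2006) characterized the undirected networks in which equilibria are weakly Pareto efficient, and those that are free of Braess's paradox; Chen et al. (2016) treated the paradox in directed networks. Combs of order two are the "bad configurations" of Holzman and Law-Yone (1997). At equal demands, Roughgarden (2004, 2006) proved that coordination and arc closures reduce the maximum cost by factors of at most $|V|-1$ and $\lfloor |V|/2\rfloor$, respectively, where $V$ is the node set; see also Lin et al. (2011). For affine costs, both ratios are at most $4/3$ (see Correa et al., 2007). We obtain the same two functions of $|V|$ for the throughput, but here affine costs suffice to approach them. Finally, Liu et al. (2018a, 2018b) showed that giving up a fraction $\varepsilon$ of the traffic allows one to approximate the smallest maximum delay within $1/\varepsilon$. Such guarantees relax the level of service, whereas our main question keeps it fixed.

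Section 2 sets up the model. Section 3 proves the bounds $\kappa$ and $\chi$ and their tightness. Section 4 studies the cost savings that are possible with fewer additional players. Section 5 discusses computational complexity and the role of our assumptions.

## 2. Nonatomic congestion games and their throughput

A game is given by a finite set $A$ of resources, a nonempty family $\mathcal S$ of nonempty subsets of $A$, called strategies, and continuous, nondecreasing cost functions $c_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A strategy distribution is a nonzero vector $x\in\mathbb R_{\ge0}^{\mathcal S}$. It has $|x|:=\sum_S x_S$ players and *uses* $S$ if $x_S>0$. We write

$$x_a:=\sum_{S\ni a}x_S,\qquad c_S(x):=\sum_{a\in S}c_a(x_a),\qquad L(x):=\max_{S:\,x_S>0}c_S(x).$$

Hence there is one player type, costs are separable, and consumption rates equal one. These assumptions hold unless stated otherwise.

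A distribution $x$ is an equilibrium if it uses only cheapest strategies. Equilibria exist for any number of players (Beckmann et al., 1956), and they satisfy

$$c_S(x)\ge L(x)\ \text{ for all }S\in\mathcal S,\qquad \sum_{a\in A}c_a(x_a)x_a=|x|\,L(x).\tag{1}$$

For two equilibria $x$ and $x'$, (1) gives

$$0\le\sum_{a\in A}\big(c_a(x'_a)-c_a(x_a)\big)(x'_a-x_a)\le\big(|x'|-|x|\big)\big(L(x')-L(x)\big),$$

so the equilibrium cost does not decrease when players are added. For a service level $T$, the *optimal throughput* $N^{\rm OPT}(T)$ is the supremum of $|y|$ over all distributions with $L(y)\le T$. The *equilibrium throughput* $N^{\rm EQ}(T)$ is the same supremum over equilibria. An empty supremum is zero.

In a *network*, the resources are the arcs of a directed graph $(V,A)$, possibly with parallel arcs, and the strategies are the simple paths from a source $s$ to a sink $t$. A *subnetwork* results from closing some arcs. A *cut* is a set of arcs that meets every $s$–$t$ path. Throughout, "minimal" refers to inclusion.

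A *comb of order $k$* is a set $\{a_1,\dots,a_k\}$ of $k$ resources for which there are strategies $S_0,S_1,\dots,S_k$ with

$$\{a_1,\dots,a_k\}\subseteq S_0,\qquad S_i\cap\{a_1,\dots,a_k\}=\{a_i\}\quad(i=1,\dots,k).$$

We call $S_0$ its spine and $S_1,\dots,S_k$ its teeth. The *comb number* $\kappa$ is the largest order of a comb. The *crossing number* $\chi$ of a network is the largest value of $|S\cap K|$ over all $s$–$t$ paths $S$ and minimal cuts $K$. In any network,

$$\chi\le\kappa\le|V|-1\qquad\text{and}\qquad\chi\le\lfloor|V|/2\rfloor.\tag{2}$$

Indeed, each arc of a minimal cut $K$ lies on an $s$–$t$ path that avoids the rest of $K$, so $S\cap K$ is a comb. Moreover, $K$ consists of the arcs leaving the set of nodes reachable from $s$ without $K$. The arcs of $S\cap K$ are therefore node-disjoint.

A class $\mathcal C$ of cost functions is *admissible* if it contains a nonconstant function, and $\alpha(c-c(0))+b\in\mathcal C$ whenever $c\in\mathcal C$ and $\alpha,b\ge0$. Polynomials of degree at most $d\ge1$ with nonnegative coefficients are an example. A *normalized pair* $(c,v)$ consists of $c\in\mathcal C$ and $v>0$ with $c(0)=0$ and $c(v)=1$. Following Correa et al. (2008), we also limit the congestion: for $0\le\eta<1$, an equilibrium $x$ is *$\eta$-limited* if $c_a(0)\ge\eta\,c_a(x_a)$ for all $a$. Every equilibrium is $0$-limited.

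## 3. A counting proof for the pseudo-approximation factor

A player on the spine of a comb occupies $k$ resources, each of which could serve a different player on a tooth. The first theorem shows that this kind of waste governs the loss of throughput.

**Theorem 3.1.**

(a) *Let $x$ be an equilibrium and let $y$ be a strategy distribution with $|y|=r|x|$. If $r\ge\kappa$, then $L(x)\le L(y)$.*

(b) *Fix an acyclic network, an admissible class $\mathcal C$, and numbers $0\le\eta<1$ and $0<r<\kappa$. There are cost functions in $\mathcal C$, an $\eta$-limited equilibrium $x$, and a distribution $y$ with $|y|=r|x|$ and $L(y)<L(x)$.*

**Proof.** For (a), suppose that $L(y)<L(x)$. By (1), every strategy $S$ used by $y$ has $c_S(y)<c_S(x)$, and so contains a resource with $y_a<x_a$. Let $D$ be a minimal subset of $\{a:y_a<x_a\}$ that meets every strategy used by $y$. By minimality, each $a\in D$ is the only element of $D$ in some strategy used by $y$. Hence every nonempty set $S\cap D$ with $S\in\mathcal S$ is a comb, and

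$$|y|\le\sum_{a\in D}y_a<\sum_{a\in D}x_a=\sum_{S\in\mathcal S}x_S\,|S\cap D|\le\kappa\,|x|.\tag{3}$$

Thus $r<\kappa$.

For (b), take a comb $\{a_1,\dots,a_k\}$ of order $k>r$ and a topological order of the nodes. Let $\pi(u)$ be the number of comb arcs whose tails strictly precede $u$. Then $\pi(s)=0$, $\pi(t)=k$, and $\pi$ does not decrease along any arc. Since the comb lies on one path, $\pi$ increases by exactly one along each $a_i$.

Let $(c,v)$ be a normalized pair. Give each $a_i$ the cost function $f:=\eta+(1-\eta)c$, and give every other arc $(u,w)$ the constant cost $\pi(w)-\pi(u)$. Let $x$ place $v$ players on the spine. As $f(v)=1$, every $s$–$t$ path then costs $k$, so $x$ is an $\eta$-limited equilibrium. Let $y$ place $rv/k$ players on each tooth. Each tooth costs $k-1+f(rv/k)$, and therefore

$$1-\frac{L(y)}{L(x)}=\frac{1-\eta}{k}\big(1-c(rv/k)\big).\tag{4}$$

If we choose $v$ to be the smallest point at which $c$ equals $1$, the right-hand side is positive. $\square$

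Part (b) also holds for any family of strategies of equal cardinality, such as the bases of a matroid. It suffices to assign $f$ to the comb and the constant $1$ to all other resources.

Theorem 3.1 lets the coordinator dictate routes. We next consider one who can only close arcs, after which the players again act selfishly. The proof compares the distance labels of two equilibria, an idea used by Roughgarden (2006) and Lin et al. (2011).

**Theorem 3.2.**

(a) *Let $x$ be an equilibrium of a network and let $y$ be an equilibrium of a subnetwork, with $|y|=r|x|$. If $r\ge\chi$, then $L(x)\le L(y)$.*

(b) *Fix an acyclic network, an admissible class $\mathcal C$, and numbers $0\le\eta<1$ and $0<r<\chi$. Then the conclusion of Theorem 3.1(b) holds with $y$ an equilibrium of a subnetwork.*

**Proof.** For (a), suppose that $\Delta:=L(x)-L(y)>0$. Consider the nodes on paths used by $y$. For such a node $u$, let $\pi(u)$ be its distance from $s$ in the network under the lengths $c_a(x_a)$. Let $\sigma(u)$ be its distance from $s$ in the subnetwork under the lengths $c_a(y_a)$. The difference $\varphi:=\pi-\sigma$ has $\varphi(s)=0$ and $\varphi(t)=\Delta$. An arc $a=(u,w)$ with $y_a>0$ lies on a shortest path of the subnetwork, so $\sigma(w)-\sigma(u)=c_a(y_a)$. Hence

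$$\varphi(w)-\varphi(u)\le c_a(x_a)-c_a(y_a).\tag{5}$$

Fix $\theta\in[0,\Delta)$. The arcs with $y_a=0$, together with the arcs $a=(u,w)$ for which $y_a>0$ and $\varphi(u)\le\theta<\varphi(w)$, form a cut of the original network. Let $K_\theta$ be the first minimal cut contained in it, in some fixed order, and put $D_\theta:=\{a\in K_\theta:y_a>0\}$.

The set $D_\theta$ meets every path used by $y$, and it meets any $s$–$t$ path in at most $\chi$ arcs. By (5), its arcs satisfy $y_a<x_a$. Thus (3) holds with $D_\theta$ and $\chi$ in place of $D$ and $\kappa$, and $r<\chi$.

For (b), choose a path $S_0$ and a minimal cut $K$ with $S_0\cap K=\{a_1,\dots,a_\chi\}$, and choose teeth $S_i$ with $S_i\cap K=\{a_i\}$. Apply the preceding construction with $k=\chi$, and close all arcs outside the teeth. Let $U$ be the set of nodes reachable from $s$ in the original network without using $K$. The part of $S_i$ before $a_i$ lies in $U$. The part after $a_i$ lies outside $U$, because $K$ is a cut. So no open arc enters $U$, and the open arcs leaving $U$ are exactly the $a_i$. Every open $s$–$t$ path therefore contains exactly one $a_i$ and costs $k-1+f(rv/k)$ under $y$. Hence $y$ is an equilibrium of the subnetwork. $\square$

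The two theorems answer our question about throughput.

**Corollary 3.3.** *For every service level $T$, we have $N^{\rm OPT}(T)\le\kappa\,N^{\rm EQ}(T)$. In a network, the equilibrium throughput of any subnetwork is at most $\chi\,N^{\rm EQ}(T)$. For each acyclic network and each admissible class of cost functions, neither constant can be lowered.*

**Proof.** An equilibrium with $n>N^{\rm EQ}(T)$ players costs more than $T$. By Theorem 3.1(a), every $y$ with $L(y)\le T$ then has $|y|<\kappa n$. Letting $n$ decrease to $N^{\rm EQ}(T)$ gives the first bound. In the instance of Theorem 3.1(b), put $T:=L(y)$. Then $N^{\rm OPT}(T)\ge r|x|$, while $N^{\rm EQ}(T)\le|x|$ by the monotonicity of the equilibrium cost. The claims about $\chi$ follow from Theorem 3.2 in the same way. $\square$

Both bounds in terms of $|V|$ in (2) are attained. A series of $k$ pairs of parallel arcs has $k+1$ nodes and $\kappa=k$, although $\chi=1$. For the other bound, take directed paths $u_1\cdots u_k$ and $w_1\cdots w_k$, add all arcs $(u_i,w_i)$ and $(w_i,u_{i+1})$, and let $s=u_1$ and $t=w_k$. The arcs $(u_i,w_i)$ form a minimal cut that lies on one path, so $\chi=k$.

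Large values also occur in ordinary street layouts. Consider a grid of $m\times m$ blocks, directed east and north from $s=(0,0)$ to $t=(m,m)$. The arcs leaving $\{(i,j):j\ge i\}\setminus\{t\}$ form a minimal cut, and the staircase $(0,0),(1,0),(1,1),\dots$ contains $m$ of them. Paths have $2m+1$ nodes, so $\chi=m$. With suitable affine costs, closing streets thus multiplies the throughput by a factor arbitrarily close to $m$.

## 4. Trading throughput against cost

We now ask how much every player can save when $r$ is below the threshold. Correa et al. (2008) interpreted the parameter $\beta(\mathcal C)$ of Correa et al. (2004) as the largest relative area of a rectangle inscribed between the graph of a cost function and its equilibrium value. We will see that the topology imposes a minimum *width* on this rectangle.

For an admissible class $\mathcal C$ and $0\le z<1$, let $h(z)$ be the supremum of $1-c(zv)$ over all normalized pairs. This is the largest relative height available at relative width $z$. It is positive, by the choice of $v$ made after (4). Put $h(z):=0$ for $z\ge1$, and define

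$$\beta(\mathcal C,w):=\sup_{z\ge w}z\,h(z).$$

Then $\beta(\mathcal C,0)=\beta(\mathcal C)$, and $\beta(\mathcal C,w)=0$ for $w\ge1$. By admissibility, every $c\in\mathcal C$ satisfies

$$c(v)-c(zv)\le h(z)\big(c(v)-c(0)\big)\qquad(v>0,\ 0\le z<1).\tag{6}$$

We call $\mathcal C$ *regular* if $1/h$ is convex on $[0,1)$. Polynomials of degree at most $d$ with nonnegative coefficients form a regular class, with $h(z)=1-z^d$. So does the class of all cost functions, with $h(z)=1$.

The following lemma is a fractional version of the counting argument in Section 3. We write $\omega(S):=\sum_{a\in S}\omega_a$.

**Lemma 4.1.** *Let $x$ be an equilibrium and let $y$ be a distribution with $\Delta:=L(x)-L(y)>0$. Put $g_a:=\max\{0,c_a(x_a)-c_a(y_a)\}$. There are weights $0\le\omega_a\le g_a/\Delta$ such that $\omega(S)\ge1$ for all $S$ used by $y$, and $\omega(S)\le\kappa$ for all $S\in\mathcal S$. If the game is a network and $y$ is an equilibrium of a subnetwork, then $\kappa$ can be replaced by $\chi$.*

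**Proof.** By (1), a strategy used by $y$ has $g(S)\ge c_S(x)-c_S(y)\ge\Delta$. Hence the vectors $0\le\omega\le g/\Delta$ with $\omega(S)\ge1$ for all such $S$ form a nonempty polytope. Choose $\omega$ in it with $\omega(A)$ minimum. Call a strategy *tight* if $y$ uses it and its weight is exactly $1$. Every resource of positive weight lies in a tight strategy, since its weight could otherwise be lowered.

Now let $S$ be any strategy of positive weight. Take a minimal collection of tight strategies $S_1,\dots,S_k$ that covers $\{a\in S:\omega_a>0\}$. Each $S_i$ contains an element $a_i\in S$ that lies in no other $S_j$. These elements form a comb with spine $S$, and so

$$\omega(S)\le\sum_{i=1}^k\omega(S_i)=k\le\kappa.$$

For the last claim, draw $\theta$ uniformly from $[0,\Delta)$, and let $\omega_a$ be the probability that $a$ belongs to the set $D_\theta$ in the proof of Theorem 3.2. By (5), $\omega_a\le g_a/\Delta$. The other two properties hold for the indicator vector of each $D_\theta$, and hence for $\omega$. $\square$

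**Theorem 4.2.** *Let $x$ be an $\eta$-limited equilibrium of a game with cost functions in a regular admissible class $\mathcal C$, and let $y$ be a distribution with $|y|=r|x|$. Then*

$$L(y)\ge\Big(1-\frac{(1-\eta)\,\beta(\mathcal C,r/\kappa)}{r}\Big)L(x).\tag{7}$$

*If the game is a network and $y$ is an equilibrium of a subnetwork, then $\kappa$ can be replaced by $\chi$.*

**Proof.** We may assume that $\Delta:=L(x)-L(y)>0$. Let $n:=|x|$, take $\omega$ from Lemma 4.1, and let $B:=\{a:\omega_a>0\}$. Each $a\in B$ has $g_a>0$, so $z_a:=y_a/x_a$ lies in $[0,1)$. By (6),

$$\Delta\,\omega_a\le g_a\le(1-\eta)\,h(z_a)\,c_a(x_a).\tag{8}$$

Define $k$ and $z$ by $\sum_{a\in B}\omega_ax_a=kn$ and $\sum_{a\in B}\omega_ay_a=zkn$. These sums equal $\sum_Sx_S\,\omega(S)$ and $\sum_Sy_S\,\omega(S)$, so $0<k\le\kappa$ and $zk\ge r$. Moreover, $z$ is the average of the $z_a$ with weights $\omega_ax_a/(kn)$. Using (1), (8) and Jensen's inequality, we obtain

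$$(1-\eta)\,nL(x)\ge(1-\eta)\sum_{a\in B}c_a(x_a)x_a\ge\Delta\sum_{a\in B}\frac{\omega_ax_a}{h(z_a)}\ge\frac{\Delta\,kn}{h(z)}.$$

Since $1/k\le z/r$ and $z\ge r/\kappa$, it follows that

$$\frac{\Delta}{L(x)}\le\frac{(1-\eta)\,z\,h(z)}{r}\le\frac{(1-\eta)\,\beta(\mathcal C,r/\kappa)}{r}.$$

The argument for $\chi$ is the same. $\square$

For an admissible class that need not be regular, we can multiply (8) by $y_a$ and sum over $B$. This gives a bound that ignores the topology:

$$L(y)\ge\Big(1-\frac{(1-\eta)\,\beta(\mathcal C)}{r}\Big)L(x).\tag{9}$$

Inequality (9) also follows from the proof of Theorem 4.5 in Correa et al. (2008), and it is what their method yields for the maximum cost. For $\beta(\mathcal C)=1$, $\eta=0$ and $r=1/(1-\varepsilon)$, it is a $1/\varepsilon$ guarantee of the kind given by Liu et al. (2018a).

### 4.1. Polynomial cost functions

For polynomials, the area $z(1-z^d)$ is largest at $z_d:=(d+1)^{-1/d}$ and decreases beyond that point. Once the width constraint binds, Theorem 4.2 is exact for each individual acyclic network.

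**Corollary 4.3.** *Fix an acyclic network, $0\le\eta<1$, and $r$ with $z_d\kappa\le r\le\kappa$. Consider all polynomial costs of degree at most $d$ with nonnegative coefficients, all $\eta$-limited equilibria $x$ with $L(x)>0$, and all distributions $y$ with $|y|=r|x|$. The largest possible value of $1-L(y)/L(x)$ is*

$$\frac{1-\eta}{\kappa}\Big(1-\Big(\frac r\kappa\Big)^d\Big).$$

*If $y$ must be an equilibrium of a subnetwork, the same holds with $\chi$ in place of $\kappa$ throughout.*

**Proof.** In this range, $\beta(\mathcal C,r/\kappa)=(r/\kappa)(1-(r/\kappa)^d)$, so (7) gives the upper bound. By (4), the construction of Theorem 3.1(b) attains it with $c(u)=u^d$, $v=1$ and $k=\kappa$. For $\chi$, use the construction of Theorem 3.2(b). $\square$

For instance, take costs of degree four and $\eta=1/2$, so that congestion at most doubles each travel time. In any acyclic network with $\chi=2$, there are costs for which closing arcs admits 50% more traffic and also shortens every trip by about 17.1%. No larger saving is possible.

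### 4.2. Tight instances for all admissible classes

A single comb produces only rectangles of width $r/k$ with $k$ an integer. To obtain other widths, we superimpose staggered spines. The networks below are in the spirit of the generalized Braess graphs of Roughgarden (2006).

**Theorem 4.4.** *Let $\mathcal C$ be admissible, let $0\le\eta<1$ and $\varepsilon>0$, and let $1<r<k$ with $k$ an integer. There are an acyclic network with $\kappa\le k+1$ and costs in $\mathcal C$, an $\eta$-limited equilibrium $x$, and an equilibrium $y$ of a subnetwork with $|y|=r|x|$, such that*

$$1-\frac{L(y)}{L(x)}\ge\frac{(1-\eta)\,\beta(\mathcal C,r/k)}{r}-\varepsilon.$$

**Proof.** Take $z\in[r/k,1)$, a normalized pair $(c,v)$, and positive integers $M,N$ with $r/z\le M/N\le k$. Note that $M>N$. For $j=1-N,\dots,M-1$, create a *main arc* $e_j=(u_j,w_j)$. Add the following arcs:

- $(s,u_j)$ for $j\le M-N$;
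- $(w_j,t)$ for $j\ge0$;
- $(w_j,u_{j+M})$ for $j<0$;
- *shortcuts* $(w_j,u_{j+N})$ for $j<M-N$.

Indices increase from each main arc to the next, so the network is acyclic. Define

$$\pi(s):=0,\qquad\pi(u_j):=\max\{j,0\},\qquad\pi(w_j):=\min\{j+N,M\},\qquad\pi(t):=M.$$

The *length* of an arc is the increase of $\pi$ along it, which is nonnegative. A main arc costs its length times $f=\eta+(1-\eta)c$. Every other arc has constant cost equal to its length.

For each $j\in\{1-N,\dots,0\}$, let $x$ send $v$ players through $e_j,e_{j+N},e_{j+2N},\dots$, taking shortcuts as long as they exist and then proceeding to $t$. Every main arc carries $v$ players, so every $s$–$t$ path costs $M$. Thus $x$ is an $\eta$-limited equilibrium with $|x|=Nv$.

Closing the shortcuts leaves $M$ internally disjoint paths. There is one through $e_j$ for each $0\le j\le M-N$, and one through $e_j$ and $e_{j+M}$ for each $j<0$. On each of them, the main arcs have total length $N$. Let $y$ split $rNv$ players evenly among these paths. Each path costs $M-N+Nf(rNv/M)$, so $y$ is an equilibrium of the subnetwork. As $rN/M\le z$,

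$$1-\frac{L(y)}{L(x)}\ge(1-\eta)\frac NM\big(1-c(zv)\big).$$

We can make $z(1-c(zv))$ arbitrarily close to $\beta(\mathcal C,r/k)$, and then $N/M$ arbitrarily close to $z/r$. This proves the inequality.

It remains to bound $\kappa$. Consider a spine with $m$ main arcs, and hence $2m+1$ arcs in all. Any $s$–$t$ path through $u_j$ or $w_j$ uses $e_j$, so a comb cannot contain two consecutive arcs of the spine. Its order is therefore at most $m+1$, with equality only if it consists of all arcs in odd positions. Let $e_j$ be the first main arc of the spine. Successive indices grow by at least $N$.

If $j\ge1$, then $(m-1)N\le M-2<kN$. Hence $m\le k$, and the order is at most $k+1$. If $j\le0$, then $(m-1)N\le M+N-2<(k+1)N$, so $m\le k+1$. In this case, $(s,u_j)$ is the only arc entering $u_j$, so every $s$–$t$ path that uses the third arc of the spine also uses the first. The order is then at most $m\le k+1$. $\square$

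Letting $k$ grow shows that (9) is tight for every $r>1$ and every admissible class, even if the coordinator may only close arcs. For polynomials of degree at most $d$, the bound (7) with $\kappa=k$ is best possible over networks of comb number at most $k$ when $1<r\le z_d(k-1)$, by Theorem 4.4, and when $z_dk\le r\le k$, by Corollary 4.3. We do not determine the exact value for $z_d(k-1)<r<z_dk$.

## 5. Discussion and concluding remarks

By Corollary 3.3, selfish players achieve at least a fraction $1/|A|$ of the optimal throughput. In general congestion games, efficient algorithms cannot guarantee much more.

**Proposition 5.1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $N^{\rm OPT}(T)$ within a factor $|A|^{1-\varepsilon}$ in games with affine costs and explicitly listed strategies.*

**Proof.** For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $\{1,\dots,m\}$ within $m^{1-\varepsilon}$ (Zuckerman, 2007). Given such a graph, put $W:=m+1$ and $T:=2W^m$. Create resources $a_j$ with cost $W^j$ times the load, and $b_j$ with constant cost $T-2W^j$. Strategy $S_j$ consists of $a_j$, $b_j$, and the $a_i$ for all neighbors $i<j$ of $j$. Then $c_{S_j}(y)\le T$ if and only if $\sum_{a_i\in S_j}W^iy_{a_i}\le2W^j$.

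Place one unit of players on $S_j$ for each $j$ in an independent set. For such $j$, the sum is at most $W^j+m\sum_{i<j}W^i\le2W^j$. Hence $N^{\rm OPT}(T)\ge\alpha$.

Conversely, if $L(y)\le T$, then $y_{a_j}\le2$ whenever $S_j$ is used. Among the vertices of used strategies, repeatedly select the smallest remaining one, $j$, and delete it together with its remaining neighbors. Each step removes at most $y_{a_j}\le2$ units of players, and the selected vertices are independent. Thus $N^{\rm OPT}(T)\le2\alpha$. Since $|A|=2m$, the claim follows. $\square$

The proof of Theorem 3.1(a) carries over to several player types, with $\kappa$ computed for the union of their strategy sets. If every player in $y$ pays less than the players of the same type do in the equilibrium $x$, then $|y|<\kappa|x|$. In particular, the bound $|V|-1$ holds in multicommodity networks.

Separability, on the other hand, is essential. Consider two parallel arcs with the symmetric, monotone costs $c_1(x)=x_1+\delta x_2$ and $c_2(x)=\delta(x_1+\delta x_2)+1-\delta$, where $0<\delta<1$. The distribution $(1,0)$ is an equilibrium of cost $1$. Yet $(0,r)$ has maximum cost below $1$ for all $r<1/\delta$, although $\kappa=1$.

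Nor can acyclicity be dropped from the tightness statements. In Braess's network, replace $(p,q)$ by a bridge $(u,w)$ with access arcs $(p,u)$, $(q,u)$, $(w,p)$ and $(w,q)$. There are four $s$–$t$ paths, and $spuwqt$ contains the minimal cut $\{(s,p),(u,w),(q,t)\}$, so $\chi=\kappa=3$. Nevertheless, $L(y)<L(x)$ forces $r<2$.

To see this, suppose that $r\ge2$. By (3), the set $D$ has three arcs on a path used by $x$, which by symmetry is $spuwqt$. The other three paths must be the teeth. They are therefore used by $y$, and $D$ contains $(s,p)$ and $(q,t)$. Since $spuwqt$ is a shortest path under $x$, the equilibrium costs of $(s,q)$ and $(p,t)$ add up to at least $L(x)$. The tooth $squwpt$ contains both arcs, so one of them has $y_a<x_a$. Then $y$ sends less than $x$ on both arcs leaving $s$, or on both arcs entering $t$, a contradiction.

For a network with cycles, our results place the exact factors between the values of $\kappa$ and $\chi$ for its acyclic subnetworks and those for the network itself. We leave open whether these factors are always integers, and whether they remain independent of the class of cost functions.

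## References

- Beckmann, M.J., McGuire, C.B., Winsten, C.B., 1956. *Studies in the Economics of Transportation*. Yale Univ. Press, New Haven, CT.
- Braess, D., 1968. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 258–268.
- Chakrabarty, D., 2004. Improved bicriteria results for the selfish routing problem. Unpublished manuscript.
- Chen, X., Diao, Z., Hu, X., 2016. Network characterizations for excluding Braess's paradox. *Theory Comput. Syst.* 59, 747–780.
- Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2004. Selfish routing in capacitated networks. *Math. Oper. Res.* 29, 961–976.
- Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2007. Fast, fair, and efficient flows in networks. *Oper. Res.* 55, 215–225.
- Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econ. Behav.* 64, 457–469.
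- Holzman, R., Law-Yone, N., 1997. Strong equilibrium in congestion games. *Games Econ. Behav.* 21, 85–101.
- Lin, H., Roughgarden, T., Tardos, É., Walkover, A., 2011. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM J. Discrete Math.* 25, 1667–1686.
- Liu, Q., Deng, L., Zeng, H., Chen, M., 2018a. A tale of two metrics in network delay optimization. In: *Proceedings of IEEE INFOCOM*.
- Liu, Q., Zeng, H., Chen, M., 2018b. Network utility maximization under maximum delay constraints and throughput requirements. arXiv:1812.06169.
- Milchtaich, I., 2006. Network topology and the efficiency of equilibrium. *Games Econ. Behav.* 57, 321–346.
- Roughgarden, T., 2003. The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67, 341–364.
- Roughgarden, T., 2004. The maximum latency of selfish routing. In: *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*, pp. 973–974.
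- Roughgarden, T., 2006. On the severity of Braess's Paradox: Designing networks for selfish users is hard. *J. Comput. System Sci.* 72, 922–953.
- Roughgarden, T., Tardos, É., 2002. How bad is selfish routing? *J. ACM* 49, 236–259.
- Wardrop, J.G., 1952. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers II* 1, 325–378.
- Zuckerman, D., 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 103–128.
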